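# A Short Proof of the Minimal Model Theorem for MANCaLog, with a Corrected Starting Point

Claude

*Autonomous unpublished manuscript*

## Abstract

MANCaLog, due to Shakarian, Simari and Schroeder, is a logic for cascades in labeled networks. Its main theorem says that iterating an operator $\Gamma$ yields the minimal model of a consistent program after $O(|P|\cdot d_*^{in}\cdot t_{max}\cdot|E|)$ steps. We derive both convergence and correctness from one short lemma, and we remove the in-degree factor $d_*^{in}$ from the bound. Convergence holds from every starting interpretation. Correctness holds for every consistent program when the iteration starts from the program's non-fluent facts. The original proof starts from the empty interpretation; we show that this can give a wrong answer, and we characterize the starting points that work. The companion theorem on canonical models is false in general. The same lemma proves it for programs with fixed targets, such as those whose integrity constraints have non-fluent bodies.

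## 1. Introduction and Related Work

Rumors, infections and new products travel along the ties of a network, and models of their spread are common in sociology [6] and computer science [7]. The MANCaLog language [1] describes such processes by rules that bound the weight of a node's label in terms of the labels of its neighbors. The outcome of a process is the minimal model of a program $P$. The central result of [1] is that this model can be computed by iterating an operator $\Gamma$, and it has two parts:

- *Convergence* [1, Thm. 3.1]. From any interpretation, $\Gamma$ stabilizes within $O(|P|\cdot d_*^{in}\cdot t_{max}\cdot|E|)$ steps. Here $d_*^{in}$ is the largest in-degree, $t_{max}$ is the time horizon, and $E$ is the edge set.
- *Correctness* [1, Thm. 3.3]. For consistent $P$, the limit is the minimal model.

In this paper we give a simpler proof of both parts. Section 2 recalls the language, Section 3 states the results, and Section 4 applies them to consistency and entailment.

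Two statements of [1] need correction. First, the correctness theorem names no starting point, and it fails for the one used in its proof (Example 3.1). We start from the non-fluent facts, and then no restriction on the consistent program is needed. Second, the companion theorem on canonical models [1, Thm. 3.4] fails for every algorithm, because a minimal canonical model need not exist (Example 3.2). We prove it under an added hypothesis of fixed targets.

*The appendix contains complete proofs, which rely on no outside result.*

### 1.1 Desiderata for a Proof

The simplification comes from meeting three goals.

**1. One look at the syntax.** We write $\Gamma(I)=I\cap D(I)$, where $D(I)$ collects the bounds that the program demands under $I$. A single lemma about $D$ serves for termination, modelhood and minimality.

**2. No counting of intervals or neighbors.** Once the non-fluent labels are settled, $D(I)$ depends only on finitely many yes/no conditions. During the iteration, each condition can only switch from no to yes. Convergence is then the pigeonhole principle.

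**3. One equation for modelhood.** The limit $M$ satisfies $M=D(M)$. One inclusion says that $M$ meets every demand. The other gives the requirement that untargeted labels carry no information.

### 1.2 Related Work

The only earlier proof for MANCaLog that we know of is in the appendix of [1]; the results are restated in [2]. That proof examines the rules three times: to count how often they can tighten a bound, to show that $\Gamma$ never passes a model, and to show that the limit satisfies them. Later work on related annotated logics [3, Thm. IV.3], [4, Thm. 4.2] bounds the number of steps by means of the height of the annotation lattice. That argument does not apply here as it stands, since the lattice of subintervals of $[0,1]$ has infinite height. Table 1 compares our proof with the original.

**Table 1: Comparison with the original proof**

| | Proof in [1] | This paper |
|---|---|---|
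| Arguments that examine rules | three | one |
| What is counted | tightenings, through pairs of neighbor counts | satisfied conditions |
| Satisfaction of the program | by cases | from $M=D(M)$ |
| Requirement on untargeted labels | not checked | from $M=D(M)$ |
| Number of steps | $O(\lvert P\rvert\, d_*^{in}\, t_{max}\lvert E\rvert)$ | $O(\lvert P\rvert\, t_{max}\lvert E\rvert)$ |

Our tools are classical. Reaching a least model by iterating a monotone operator is the method of van Emden and Kowalski [8], extended to annotations by Kifer and Subrahmanian [9]. The induction that gives minimality is also used in [1]. The link between fixed points and supported models appears in [10]. That each condition switches on only once is the principle of Horn forward chaining [11], and annotated atoms are treated as Boolean variables in [12]. The PyReason system [5] loads static attributes before inference and proceeds in time order, as we do. Our contribution is to fit these ideas to MANCaLog so that one lemma suffices, together with the improved bound and the two corrections.

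## 2. Framework

The definitions are those of [1], in a more compact notation.

### 2.1 Syntax and Semantics

Fix a finite directed graph $G=(V,E)$, whose *components* are the elements of $\mathcal G=V\cup E$. Fix also the time points $\tau=\{0,\dots,t_{max}\}$ and a finite set $\mathcal L$ of labels, each either *fluent* or *non-fluent*.

A *world* $W$ assigns to each label $L$ an interval $W(L)\subseteq[0,1]$, possibly empty. It satisfies the *network atom* $\langle L,bnd\rangle$ iff $bnd\neq\emptyset$ and $W(L)\subseteq bnd$. *Formulas* are Boolean combinations of atoms, and $\mathsf{Tr}$ is a tautology. A formula is non-fluent if all its labels are.

An *influence function* is a constant-time map $\mathit{ifl}$ from pairs of natural numbers to subintervals of $[0,1]$, with $\mathit{ifl}(x',y)\subseteq \mathit{ifl}(x,y)$ whenever $x'>x$.

**Definition 2.1 (Program).** A program $P$ is a finite set of items of three kinds.

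- *Facts* $(\langle L,bnd\rangle,c):[t_1,t_2]$, where $c\in\mathcal G$. If $L$ is non-fluent, then $[t_1,t_2]=[0,t_{max}]$.
- *Integrity constraints* $\langle L,bnd\rangle\hookleftarrow b$, where $L$ is fluent and $b$ is a conjunction of atoms.
- *Rules* $L\stackrel{\Delta t}{\leftarrow}f,(g_{edge},g_{node},h)_{\mathit{ifl}}$, where $L$ is fluent, $\Delta t\ge0$ is an integer, $f,g_{edge},g_{node}$ are non-fluent formulas, and $h$ is a conjunction of atoms.

One sample rule in [1] has a negation in $h$, which the definition there does not allow. We follow the definition.

**Example 2.1.** Let $V=\{u,v\}$, $E=\{(u,v)\}$ and $t_{max}=1$, with $\mathit{fem}$ non-fluent and $A$ fluent. Let $\mathit{ifl}(x,y)$ be $[0,0.2]$ if $x\ge y$, and $[0,1]$ otherwise. For $x\le y$ this is the function $\mathit{ngTp}$ of [1]. Our running program $P_1$ consists of

$$(\langle \mathit{fem},[1,1]\rangle,u):[0,1]\qquad\text{and}\qquad A\stackrel{1}{\leftarrow}\mathsf{Tr},\big(\mathsf{Tr},\langle \mathit{fem},[1,1]\rangle,\langle A,[1,1]\rangle\big)_{\mathit{ifl}}.\qquad\blacksquare$$

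**Definition 2.2 (Interpretation).** A *cell* is a triple $z=(t,c,L)\in\tau\times\mathcal G\times\mathcal L$; it is non-fluent if $L$ is. An *interpretation* $I$ assigns an interval $I(z)\subseteq[0,1]$ to each cell. It thereby assigns a world $I(t)(c)$ to each time and component. The symbols $\subseteq$ and $\cap$ apply to interpretations cell by cell.

### 2.2 Satisfaction

**Definition 2.3 (Demands).** Under an interpretation $I$, the items of $P$ make the following demands.

- A fact demands $bnd$ at $(t,c,L)$ for each $t\in[t_1,t_2]$.
- An integrity constraint demands $bnd$ at $(t,c,L)$ whenever $I(t)(c)\models b$.
- A rule demands $\mathit{ifl}(|\mathit{Qual}|,|\mathit{Elig}|)$ at $(t,v,L)$ whenever $v\in V$, $s=t-\Delta t\ge0$ and $I(s)(v)\models f$. Here
$$\mathit{Elig}=\{u:(u,v)\in E,\ I(s)(u)\models g_{node},\ I(s)((u,v))\models g_{edge}\},$$
$$\mathit{Qual}=\{u\in \mathit{Elig}: I(s)(u)\models h\}.$$

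A cell is *targeted* if some demand is made there. We write $D(I)(z)$ for the intersection of the intervals demanded at $z$, which is $[0,1]$ if $z$ is untargeted.

In the notation of [1], $D=\mathit{FBnd}\cap \mathit{IBnd}\cap \mathit{RBnd}$, and $(t,c,L)$ is targeted iff $t\in \mathit{TTS}(I,c,L,P)$. Empty bounds are invalid there (see also the remark in Section 6.3). An interpretation without empty bounds satisfies all the items of $P$ exactly when $I\subseteq D(I)$. The definition of a model therefore reads as follows.

**Definition 2.4 (Model).** An interpretation $I$ is a *model* of $P$ if:

- **(M1)** $I\subseteq D(I)$;
- **(M2)** no $I(z)$ is empty, and $I(z)$ equals every interval that a non-fluent fact demands at $z$;
- **(M3)** $I(z)=[0,1]$ for every untargeted cell $z$.

It is a *canonical model* if it satisfies (M1), (M2) and:

- **(M3′)** $I(z)=I(z^-)$ for every untargeted cell $z$.

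Here $(t,c,L)^-=(t-1,c,L)$, and $I(z^-)$ is read as $[0,1]$ when $t=0$.

**Example 2.2.** Let $J_1$ assign $[1,1]$ to $(0,u,\mathit{fem})$ and $(1,u,\mathit{fem})$, assign $[0,0.2]$ to $(1,u,A)$, and assign $[0,1]$ to all other cells. Under $J_1$, the rule of $P_1$ demands $\mathit{ifl}(0,0)=[0,0.2]$ at $(1,u,A)$ and $\mathit{ifl}(0,1)=[0,1]$ at $(1,v,A)$. So $J_1$ is a model of $P_1$. $\blacksquare$

### 2.3 Consistency and Entailment

A program is *(canonically) consistent* if it has a (canonical) model. It *(canonically) entails* a fact if all its (canonical) models satisfy that fact.

**Definition 2.5 (Minimal Model).** A (canonical) model $M$ is *minimal* if $J\subseteq M$ for every (canonical) model $J$.

Thus the minimal model has the widest bounds and carries the least information. The relation $J\subseteq M$ is written $M\sqsubseteq J$ in [1]. The interpretation that is $[0,1]$ everywhere is denoted $\bot$.

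## 3. Fixed Point Model Computation

We need the operator of [1] and two auxiliary notions.

**Definition 3.1 ($\Gamma$ Operator).** $\Gamma(I)=I\cap D(I)$.

**Definition 3.2 (Trace).** The *condition* of an integrity constraint is its body $b$, and the condition of a rule is its conjunction $h$. The *trace* of $I$ is

$$T(I)=\{(p,t,c)\in P\times\tau\times\mathcal G:\ p\text{ is not a fact and }I(t)(c)\text{ satisfies the condition of }p\}.$$

A conjunction of atoms stays true when bounds shrink. Hence

$$I\supseteq J\ \Longrightarrow\ T(I)\subseteq T(J).\tag{1}$$

**Definition 3.3 (Base).** The *base* $B$ assigns to each cell the intersection of the intervals demanded there by non-fluent facts, or $[0,1]$ if there are none. An interpretation is *admissible* if it agrees with $B$ on all non-fluent cells.

Rules and integrity constraints have fluent heads. Hence, for every $I$,

$$D(I)\text{ is admissible and }D(I)\subseteq B.\tag{2}$$

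All our results rest on the following lemma.

**Lemma 3.1.** *If $I$ and $J$ agree on the non-fluent cells and $T(I)\subseteq T(J)$, then $D(I)\supseteq D(J)$.*

Along the iteration the trace can only grow. By the lemma, once the trace repeats nothing new is demanded. This gives convergence.

**Theorem 3.2.** *For every program $P$ and every interpretation $I$, we have $\Gamma^k(I)=\Gamma^{k+1}(I)$ for some*

$$k\le |P|\,(t_{max}+1)\,(2|E|+1)+2.$$

When the parameters are positive, this is $O(|P|\cdot t_{max}\cdot|E|)$, which implies the bound of [1]. We write $\Gamma^*(I)$ for the limit.

Together with (1), the lemma also says that $D$ is monotone on admissible interpretations. This gives correctness.

**Theorem 3.3.** *For every consistent program $P$, the interpretation $\Gamma^*(B)$ is the minimal model of $P$.*

The start $B$ cannot in general be replaced by $\bot$, the start used in [1].

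**Example 3.1.** Consider $P_1$. Under $\bot$, node $u$ does not satisfy $\langle \mathit{fem},[1,1]\rangle$, so $v$ has no eligible neighbor. The rule therefore demands $\mathit{ifl}(0,0)=[0,0.2]$ at $(1,v,A)$. Since $\Gamma$ only shrinks bounds, $\Gamma^*(\bot)$ does not contain the model $J_1$, and so it is not the minimal model. $\blacksquare$

The argument in [1] takes the eligible neighbors to be the same throughout the iteration, which is guaranteed only once the non-fluent facts are in place. The first step is the only one that can go wrong:

**Corollary 3.4.** *Let $P$ be consistent with minimal model $M$, and let $I$ be any interpretation. Then $\Gamma^*(I)=M$ iff $\Gamma(I)\supseteq M$.*

Taking $I=\bot$ identifies exactly the programs for which the original start is correct.

We now turn to canonical models, where a change of start is not enough.

**Example 3.2.** Take one node $v$, fluent labels $A$ and $C$, $t_{max}=1$, and the program

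$$(\langle A,[1,1]\rangle,v):[0,0],\qquad(\langle C,[0.5,1]\rangle,v):[1,1],\qquad\langle A,[0,0]\rangle\hookleftarrow\langle C,[1,1]\rangle .$$

Put $(A,C)=([1,1],[0,1])$ at time $0$. The choice $([0,1],[0.5,1])$ at time $1$ gives a model, so the program is consistent. Each of the choices $([1,1],[0.5,1])$ and $([0,0],[1,1])$ gives a canonical model.

A canonical model containing the first of these has $C=[0.5,1]$ at time $1$. Then $A$ is untargeted at time $1$ and keeps the bound $[1,1]$, so this model does not contain the second. Hence there is no minimal canonical model. $\blacksquare$

**Definition 3.4 (Fixed Targets).** A program has *fixed targets* if the same cells are targeted under all admissible interpretations.

This holds whenever all integrity constraints have non-fluent bodies, and in particular when there are none. The proof of [1, Thm. 3.4] uses such an equality of targets in its Claim 2. Algorithm 1 is the procedure CANON_PROC of [1], started from $B$ and applied to edges as well as nodes.

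**Algorithm 1**

1. Set $K:=\Gamma^*(B)$, and let $U$ be the set of cells untargeted under $K$.
2. For $s=1,\dots,t_{max}$:
   - (a) set $K(z):=K(z^-)$ for every $z\in U$ with time $s$;
   - (b) set $K:=\Gamma^*(K)$.
3. Return $K$.

**Theorem 3.5.** *If $P$ has fixed targets and is canonically consistent, then Algorithm 1 returns its minimal canonical model, using $t_{max}+1$ computations of $\Gamma^*$.*

## 4. Applications

One application of $\Gamma$ involves at most $|P|(t_{max}+1)|\mathcal G|$ demands. Each is found by evaluating formulas at one component and, for a rule, at its incoming edges and neighbors. Intersections create no new endpoints. By Theorem 3.2, $M=\Gamma^*(B)$ is therefore computable in time polynomial in $t_{max}$ and the sizes of $P$, $G$ and $\mathcal L$.

**Consistency.** Step 1 of Section 6.3 shows that $M$ always satisfies (M1) and (M3). Together with Theorem 3.3, this shows that $P$ is consistent iff $M$ satisfies (M2), which can be checked directly.

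**Entailment.** A fact stays satisfied when bounds shrink. So a consistent program entails a fact iff $M$ satisfies it. For a canonically consistent program with fixed targets, the output of Algorithm 1 decides canonical entailment in the same way.

## 5. Conclusion

Once the non-fluent labels are fixed, a MANCaLog program sees an interpretation only through a finite trace, and a larger trace yields tighter demands. This one observation proves that $\Gamma$ converges from every start, with a bound free of the in-degree. It also proves that, from the non-fluent facts, $\Gamma$ reaches the minimal model of every consistent program. For canonical models some further hypothesis is necessary. Fixed targets suffice, but we do not claim that this is the weakest such hypothesis.

## 6. Appendix

Sections 6.1–6.3 are the whole proof of the main result.

### 6.1 Proof of Lemma 3.1

We show that each demand made under $I$ is also made under $J$, with the same or a smaller interval.

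- The demands of a fact do not depend on the interpretation.
- An integrity constraint $p$ makes its demand at time $t$ and component $c$ exactly when $(p,t,c)$ is in the trace.
- For a rule $r$ at $(t,v,L)$, the truth of $f$ and the set $\mathit{Elig}$ depend only on non-fluent cells, so they are the same under $I$ and $J$. The set $\mathit{Qual}$ consists of those $u\in \mathit{Elig}$ with $(r,t-\Delta t,u)$ in the trace, so it is at least as large under $J$. Increasing the first argument of $\mathit{ifl}$ can only shrink its value. $\square$

### 6.2 Proof of Theorem 3.2

The operator $\Gamma$ acts independently on the weakly connected pieces of $G$, so we may assume that $G$ is weakly connected. Then $|\mathcal G|\le2|E|+1$, and a trace has at most $N=|P|(t_{max}+1)(2|E|+1)$ elements.

Put $I_j=\Gamma^j(I)$. By (2), all $I_j$ with $j\ge1$ equal $I\cap B$ on the non-fluent cells. The $I_j$ decrease, so their traces increase by (1). Hence $T(I_j)=T(I_{j+1})$ for some $1\le j\le N+1$. Lemma 3.1 gives

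$$D(I_{j+1})=D(I_j)\supseteq I_{j+1}.$$

So $\Gamma(I_{j+1})=I_{j+1}$, and we take $k=j+1$. $\square$

### 6.3 Proof of Theorem 3.3

Let $M=\Gamma^*(B)$. By (1) and Lemma 3.1, $D$ preserves $\subseteq$ on admissible interpretations. By (2), its values are admissible. Only Step 3 uses consistency.

*Step 1: $M=D(M)$.* Applying $D$ repeatedly to $B\supseteq D(B)$ gives $B\supseteq D(B)\supseteq D^2(B)\supseteq\cdots$. Along this chain the intersection in $\Gamma$ has no effect, so $\Gamma^k(B)=D^k(B)$ for all $k$. Therefore $M=D(M)$. In particular, $M$ is admissible and satisfies (M1) and (M3).

*Step 2: every model or canonical model $J$ is admissible, and $J\subseteq M$.* A non-fluent label of a component is either targeted by a fact at all times or never targeted. So $J$ agrees with $B$ there, by (M2) in the first case and by (M3) or (M3′) in the second. Next, $J\subseteq D(J)\subseteq B$. If $J\subseteq D^k(B)$, then $J\subseteq D(J)\subseteq D^{k+1}(B)$. By induction, $J\subseteq M$.

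*Step 3: $M$ satisfies (M2).* Take any model $J$. Since $M$ contains $J$ and agrees with it on the non-fluent cells, $M$ inherits (M2) from $J$.

Thus $M$ is a model that contains every model. $\square$

*Remark.* One could read [1] as allowing empty bounds in models. Since $\langle L,\emptyset\rangle$ is never satisfied, the first clause of (M2) then becomes "no demanded interval is empty". Step 3 still holds, because by Section 6.1 each interval demanded under $M$ contains one demanded under $J$.

### 6.4 Proof of Corollary 3.4

If $\Gamma^*(I)=M$, then $\Gamma(I)\supseteq M$ because the iterates decrease.

Conversely, suppose that $\Gamma(I)\supseteq M$. By (2) we have $M\subseteq\Gamma(I)\subseteq B$, so $\Gamma(I)$ is admissible. On admissible interpretations $\Gamma$ preserves admissibility and $\subseteq$, because $D$ does. Hence

$$M=\Gamma^k(M)\subseteq\Gamma^{k+1}(I)\subseteq\Gamma^k(B)$$

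for all $k$. The last term equals $M$ for large $k$. $\square$

### 6.5 Proof of Theorem 3.5

Fix a canonical model $J$. It is admissible by Step 2 of Section 6.3. Since targets are fixed, $U$ is the set of untargeted cells of every admissible interpretation. We show that after pass $s$:

- (i) $K$ is admissible and $J\subseteq K$;
- (ii) $\Gamma(K)=K$;
- (iii) $K(z)=K(z^-)$ for every $z\in U$ with time at most $s$.

For $s=0$, that is, after line 1, these follow from Steps 1 and 2 of Section 6.3. Now let $s\ge1$.

Line 2(a) preserves (i), because $B$ does not depend on time and $J(z)=J(z^-)\subseteq K(z^-)$ for $z\in U$. It also establishes (iii).

Each application of $\Gamma$ in line 2(b) preserves (i), because $J=\Gamma(J)\subseteq\Gamma(K)$. It changes no cell of $U$, since nothing is demanded there. It also changes no cell with time below $s$: the demands on such cells depend only on times below $s$, where $K$ still agrees with the fixed point from the previous pass. So (iii) survives, and (ii) holds when the line ends.

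The final $K$ satisfies (M1) by (ii) and (M3′) by (iii). By (i), it inherits (M2) from $J$ as in Step 3. So $K$ is a canonical model. It was computed without reference to $J$, so it contains every canonical model. $\square$
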